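\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\X}{\mathcal X}
\newcommand{\Sp}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\Err}{\mathcal E}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\one}{\mathbf 1}

\title{Activity Buys Adaptivity: Sharp Approximation Rates for Winner-Take-All Codes on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An expand-and-sparsify code projects a unit vector in $\mathbb R^d$ onto $m$ random directions and records which $k$ projections are largest. Dasgupta and Tosh asked how well a linear readout of this code approximates Lipschitz functions on data of intrinsic dimension $d_0\ll d$. They proved an upper bound that worsens as $k$ grows and a lower bound for $k=1$, and concluded that winner-take-all does not adapt to manifolds. We determine the rate across sparsity levels. We show that the optimal uniform error is
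\[
k^{-1/d_0}\,(k/m)^{1/(d-1)}
\]
up to logarithmic factors. This holds on every $d_0$-dimensional set with $d_0\ge2$ and $d\ge 2d_0+4$ when $k\le m/4$, and on every smooth closed curve when $d\ge3$ and $k/m$ is below a constant. The error therefore \textbf{decreases} with $k$. When a fixed fraction of the units is active, a code that has never seen the data attains the rate $m^{-1/d_0}$, which no family of $m$ features can beat. Adaptivity fails exactly when the active fraction is polynomially small.
\end{abstract}

\section{Introduction}

Several sensory systems encode a stimulus by expanding it at random and keeping only the strongest responses. In the olfactory system of the fly, about five percent of the expanded units survive inhibition \cite{DSN,DT}. The standard model of this circuit is the $k$-winner-take-all ($k$-WTA) code $z(x)\in\{0,1\}^m$, which marks the $k$ largest entries of a random projection $\Theta x$. It is a Top-$k$ router with random weights, and a linear readout of it is a mixture of constant experts.

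Dasgupta and Tosh \cite{DT} showed that such readouts approximate Lipschitz functions on the sphere $\Sp^{d-1}$ with error $O(((k+\log m)/m)^{1/(d-1)})$. They then asked whether the exponent improves on a low-dimensional manifold. For $k=1$ it does not, even on a circle, because most units never fire. This is the basis of the view that $k$-WTA is not adaptive \cite{DT,ARS}. The sparsity levels that motivate the model are far from $k=1$, however. With five percent of the units active, the upper bound is a constant and the lower bound does not apply. The question left open is: \textbf{\textit{for a given number of active units, what accuracy can a winner-take-all code reach on low-dimensional data?}}

Our setting resembles Top-$k$ routing as described by Su, Tang, Gong and Liu \cite{Su}. The selected set is a vertex of a hypersimplex, neighboring cells differ by one swap, and capacity should be measured on the part of this structure that the data meet. For a linear readout, two facts can be stated in these terms. The dimension of the face visited by the data limits the accuracy. Also, a readout changes only through swaps, so its \emph{increments} involve far fewer than $k$ units. By controlling increments, we resolve details much finer than the receptive field of a typical unit. Our contributions are the following.
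\begin{itemize}
\item \textbf{Effective Capacity of the Code.} The data visit a face of dimension $O(k(m/k)^{d_0/(d-1)})$. This gives a lower bound for all $k\le m/4$ and all $d_0$, and removes the logarithmic loss in the known case $k=1$ (Section~\ref{sec:lower}).
\item \textbf{Attaining the Capacity.} A readout matches this bound up to logarithmic factors for $d_0\ge2$ and $d\ge2d_0+4$. The data set need not be smooth (Section~\ref{sec:upper}).
\item \textbf{Curves via Flows.} On closed curves, including the circle of \cite{DT}, the bound is matched up to one factor $\log m$ in every ambient dimension $d\ge3$ (Section~\ref{sec:curves}).
\item \textbf{The Law of Adaptivity.} The intrinsic rate $m^{-1/d_0+o(1)}$ is attained if and only if $k=m^{1-o(1)}$ (Section~\ref{sec:laws}).
\end{itemize}

\section{Related Work}

\subsection{Expand-and-Sparsify Representations}
The closest work is \cite{DT}. Its Theorem~3 is the upper bound quoted above. Its Theorem~4 gives the lower bound $\Omega(m^{-1/(d-1)}/\log m)$ for $k=1$ on a great circle. Its Theorems~8 and~9 obtain the exponent $1/d_0$ by changing the model, so that either the thresholds or the rows are fitted to the data distribution. Later work treats classification \cite{Sinha}, density and mode estimation \cite{ST}, and learned projections \cite{ARS}. We know of no earlier bound for oblivious $k$-WTA that improves with $k$.

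\subsection{Geometry of Top-$k$ Selection}
Su et al.\ \cite{Su} identify Top-$k$ selection with an elementary symmetric tropical polynomial and study the number of linear regions of mixtures of experts, including those meeting a manifold. We use their geometric terminology and none of their counting bounds. Our count of firing units is a sampling argument in the style of Clarkson and Shor \cite{CS}, and extends the one in \cite{DT}. Turning a dimension bound into an error bound by counting sign patterns is classical \cite{Cover}.

\subsection{Approximation by Ridge Features}
Random features are well understood in mean square when each unit is a fixed function of its own parameters \cite{RR,Bach}. Here the norm is uniform, and the units share a random threshold that depends on the input and on all the rows. We borrow three ideas. Radon inversion builds local bumps from ridge functions \cite{Candes,MSX}. Nearby halfspaces differ on a set of small variance, as in the approximation of zonoids \cite{Mat}. Residuals can be corrected with fresh batches, as in the golfing scheme \cite{Gross}.

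\section{Preliminaries: Winner-Take-All Codes as Hypersimplex Vertices}

\subsection{The Model}
Let $\Sp=\Sp^{d-1}$ carry the geodesic distance and the uniform probability measure $\nu$. The rows $\theta_1,\dots,\theta_m$ of $\Theta$ are independent samples from $\nu$. The vector $z(x)$ is the indicator of the $k$ largest numbers $\theta_j\cdot x$, with ties broken arbitrarily. We assume $1\le k\le m/4$ throughout. For $f:\X\to\mathbb R$ on a data set $\X\subset\Sp$, define
\[
\Err(f)=\inf_{w\in\mathbb R^m}\ \sup_{x\in\X}\,|\langle w,z(x)\rangle-f(x)|.
\]

\begin{definition}[Intrinsic Dimension]\label{def:dim}
A compact set $\X\subset\Sp$ is \textbf{$d_0$-dimensional}, for an integer $1\le d_0\le d-1$, if there is a constant $K\ge1$ such that:
(i) for $0<\epsilon\le\rho$, the part of $\X$ in any ball of radius $\rho$ is covered by $K(\rho/\epsilon)^{d_0}$ balls of radius $\epsilon$;
(ii) for $0<\epsilon\le1$, $\X$ contains at least $\epsilon^{-d_0}/K$ points at mutual distance at least $\epsilon$.
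\end{definition}

Compact $C^1$ submanifolds of dimension $d_0$ and their finite unions qualify. The constants $c,C$, and those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$ and $\X$. We write $D=d-1$ and $L=\log m$. Let $r$ be the radius of a cap of measure $k/m$, so that $r\asymp(k/m)^{1/D}$. The rate we will establish is
\[
\varepsilon_{m,k}=k^{-1/d_0}(k/m)^{1/(d-1)}\asymp r\,k^{-1/d_0}.
\]

\subsection{The Tropical Geometry of the Code}
Let $\Delta_{k,m}$ be the convex hull of the vectors in $\{0,1\}^m$ with $k$ ones.

\begin{proposition}[Vertices and Swaps; see \cite{Su}]\label{prop:swap}
The code $z(x)$ is a vertex of $\Delta_{k,m}$ at which $\langle z,\Theta x\rangle$ attains the value $\max_{|I|=k}\sum_{i\in I}\theta_i\cdot x$ of the $k$-th elementary symmetric tropical polynomial. The cell of a set $I$ is cut out by the swap inequalities $\theta_i\cdot x\ge\theta_j\cdot x$ for $i\in I$, $j\notin I$.
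\end{proposition}

Indeed, a $k$-set has maximal sum exactly when no single swap improves it. A readout is a linear functional on $\Delta_{k,m}$. Between two inputs, equally many units enter and leave, and
\begin{equation}\label{eq:swap}
\langle w,z(x')-z(x)\rangle=\sum_{j\text{ enters}}w_j-\sum_{i\text{ leaves}}w_i .
\end{equation}
Since $\sum_jz_j(x)=k$, constant functions are represented exactly.

\section{Geometric Structure and Approximation Rates}

We first bound the part of the hypersimplex that the data can reach. We then show that this capacity can be used almost in full.

\subsection{Effective Capacity: The Visited Face}\label{sec:lower}

Let $M$ be the number of units that fire somewhere on $\X$. All codes $z(x)$, $x\in\X$, lie in a face $\Delta_{k,M}$ of $\Delta_{k,m}$.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\X$ be $d_0$-dimensional. Then $\E M\le Ck(m/k)^{d_0/(d-1)}$. Moreover, for each $m$ and $k$ there is a $1$-Lipschitz function $f$ such that, with probability at least $4/5$,
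\[
\Err(f)\ge c\,\varepsilon_{m,k}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\subsection{Attaining the Capacity}\label{sec:upper}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $\X$ be $d_0$-dimensional, with $d_0\ge2$ and $d\ge2d_0+4$. For every $1$-Lipschitz function $f$, with probability at least $1-1/m$,
\[
\Err(f)\le C(\log m)^C\,\varepsilon_{m,k}.
\]
\end{theorem}

\begin{remark}[Why Increments Matter]
A typical unit responds on a region of radius about $r$, and averaging readouts resolve only that scale. To reach a scale $hr$ with $h\ll1$, we give oscillating weights to the units whose boundaries pass near a point. Their sum is a bump of width about $hr$. Only finitely many units are available, so the superposition of these bumps carries sampling noise. A direct variance bound on its values requires $k\gtrsim h^{-(d_0+1)}$. By \eqref{eq:swap}, its increments involve only a thin shell of rows, and are small as soon as $k$ exceeds $h^{-d_0}$ by a logarithmic power. The noise is then close to a function with a small Lipschitz constant, which a fresh batch of units can remove. Appendix~\ref{app:upper} gives the proof.
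\end{remark}

\subsection{Curves: Readouts as Flows}\label{sec:curves}

The radius of the winning cap fluctuates by a relative amount of about $k^{-1/2}$. For $d_0\ge2$ this is within the target accuracy. On a curve the target is $k^{-1}$, so the readout must be fitted to the realized threshold. We regard each unit as an edge from the place where it enters to the place where it leaves. Then \eqref{eq:swap} becomes a flow problem.

\begin{theorem}[Upper Bound on Curves]\label{thm:curves}
Let $d\ge3$, let $\X$ be a closed embedded $C^2$ curve, and let $k\le cm$. With probability at least $1-1/m$, all $1$-Lipschitz functions $f$ simultaneously satisfy
\[
\Err(f)\le C\,\frac{\log m}{k}\Big(\frac km\Big)^{1/(d-1)}=C(\log m)\,\varepsilon_{m,k}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:curves}. Table~\ref{tab} compares the results with earlier ones.

\begin{table}[h]
\centering
\caption{\textbf{Uniform Error of Oblivious $k$-WTA.} Logarithmic factors are omitted.}\label{tab}
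\begin{tabular}{lccc}
\toprule
& \textbf{Upper bound in \cite{DT}} & \textbf{Lower bound in \cite{DT}} & \textbf{Rate proved here}\\
\midrule
$k=1$ & $m^{-1/(d-1)}$ & $m^{-1/(d-1)}$ (circle) & $m^{-1/(d-1)}$\\
$k=m^\alpha$ & $m^{-(1-\alpha)/(d-1)}$ & none & $m^{-\alpha/d_0-(1-\alpha)/(d-1)}$\\
$k=\beta m$ & constant & none & $m^{-1/d_0}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Architectural Laws: Choosing the Sparsity Level}\label{sec:laws}

In this section, the hypotheses of Theorem~\ref{thm:upper} or Theorem~\ref{thm:curves} are in force. The \emph{rate} is the smallest error that can be guaranteed, for each $1$-Lipschitz target, with probability at least $1/2$.

\subsection{The Law of Adaptivity}

\begin{corollary}[Adaptivity Threshold]
The rate equals
\[
m^{-1/d_0}\,(m/k)^{\frac1{d_0}-\frac1{d-1}}
\]
up to a power of $\log m$. In particular, it is $m^{-1/d_0+o(1)}$ if and only if $k=m^{1-o(1)}$.
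\end{corollary}

This follows by rewriting $\varepsilon_{m,k}$, since $d_0<d-1$. The second factor is the price of sparsity. The first is unavoidable: the sign count in Appendix~\ref{app:lower} applies to any $m$ features chosen without knowledge of $f$, even with full knowledge of $\X$.

\begin{example}[A Surface in Fifty Dimensions]
Let $d=50$ and $d_0=2$. The exponent of $1/m$ is $1/49$ for $k=1$, about $0.26$ for $k=\sqrt m$, and $1/2$ for $k=m/20$. These statements are asymptotic, since the constants depend on $d$.
\end{example}

\subsection{The Width Needed for Regression}

\begin{corollary}[Intrinsic Regression Rate]
Let $X\in\X$, and suppose that $f(x)=\E[Y\mid X=x]$ is $1$-Lipschitz, $|f|\le1$, and $\operatorname{Var}(Y\mid X)\le1$. Given $N$ independent samples, take $m=\lceil N^{d_0/(2+d_0)}\rceil$ and $k=\lfloor\beta m\rfloor$ for a fixed admissible $\beta>0$. With probability at least $1-1/m$ over $\Theta$, least squares on $z(X)$, clipped to $[-1,1]$, has expected excess risk $N^{-2/(2+d_0)}(\log N)^{O(1)}$.
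\end{corollary}

\begin{proof}
By \cite[Theorem~11.3]{GKKW}, clipped least squares over a linear space of dimension at most $m$ has expected excess risk at most $Cm(1+\log N)/N$ plus eight times the best squared $L^2$ approximation error. The latter error is at most $\Err(f)^2$.
\end{proof}

\section{Conclusion}

The accuracy of a winner-take-all code on low-dimensional data is governed, up to logarithms, by the dimension of the face of the hypersimplex that the data visit. This determines when the code adapts to intrinsic dimension, and shows that the negative answer for $k=1$ reverses at a constant active fraction.

Some cases remain open. We have no matching upper bound when $d_0\ge2$ and $d<2d_0+4$. Theorem~\ref{thm:upper} holds for each fixed target, and we have not optimized its logarithmic factor. Finally, our readouts rely on cancellation between signed weights, so the results do not apply to the Hebbian rule of \cite{DT}.

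\appendix

\section{Missing Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
\textbf{The visited face.} Suppose that unit $1$ fires at $x\in\X$, and let $\rho=\dist(\theta_1,x)$. The open ball of radius $\rho$ about $x$ contains fewer than $k$ other rows. Fix a large constant $j_0$. If $\rho\le2^{j_0}r$, then $\theta_1$ lies in the $2^{j_0}r$-neighborhood of $\X$, which has measure $O(r^{D-d_0})$.

Otherwise $2^jr<\rho\le2^{j+1}r$ for some $j\ge j_0$. Cover $\X$ by $O((2^jr)^{-d_0})$ balls of radius $2^{j-1}r$. The ball containing $x$ holds fewer than $k$ other rows, and $\theta_1$ is within $2^{j+2}r$ of its center. For a fixed ball these two events are independent. The expected number of other rows in it is $\gtrsim2^{jD}k$, so the first event has probability at most $e^{-c2^j}$ by the Chernoff bound. Hence
\[
\E M\lesssim m\Big(r^{D-d_0}+\sum_{j\ge j_0}(2^jr)^{D-d_0}e^{-c2^j}\Big)\lesssim kr^{-d_0}.
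\]
By Markov's inequality, there is an integer $M_0\asymp kr^{-d_0}$ such that $M\le M_0$ with probability at least $0.9$.

\textbf{Counting signs.} Put $\eta=(10KM_0)^{-1/d_0}\asymp\varepsilon_{m,k}$, and choose $10M_0$ points of $\X$ at mutual distance at least $\eta$. For each sign vector $\xi$, the values $\xi_i\eta/2$ at these points extend to a $1$-Lipschitz function $f_\xi$. If $\Err(f_\xi)<\eta/2$, some readout has the strict sign pattern $\xi$. A linear space of dimension at most $M_0$ realizes at most
\[
\sum_{j\le M_0}\binom{10M_0}{j}\le(10e)^{M_0}\le\tfrac1{10}2^{10M_0}
\]
such patterns \cite{Cover}. For uniformly random $\xi$, therefore, $\Err(f_\xi)<\eta/2$ has probability at most $0.2$. The same bound holds for some fixed $\xi$.
\end{proof}

\section{Sampling Lemmas}\label{app:sampling}

In the upper bounds we may assume that $m$ is large, since a constant readout gives $\Err(f)\le\pi$. We extend $f$ to a $1$-Lipschitz function on $\Sp$.

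A \emph{cap} is a measurable set lying between an open geodesic ball and its closure, or the empty set. The closed ball is written $B(x,\rho)$. Let $\rho(x)$ be the distance from $x$ to its $k$-th nearest row. The function $\rho$ is $1$-Lipschitz, and $z_j(x)=\one_{B_x}(\theta_j)$ for a cap $B_x$ with center $x$ and radius $\rho(x)$.

\begin{lemma}[Sampling over Caps]\label{lem:sample}
Fix a bounded measurable function $c$ on $\Sp$ and $m'\le m$ of the rows. With probability at least $1-m^{-10}$, all caps $B,B'$ satisfy
\[
\Big|\frac1{m'}\sum_jc(\theta_j)(\one_B-\one_{B'})(\theta_j)-\int c\,(\one_B-\one_{B'})\,d\nu\Big|
\lesssim\sqrt{\frac L{m'}\int_{B\triangle B'}c^2\,d\nu}+\frac{L\|c\|_\infty}{m'}.
\]
\end{lemma}

\begin{proof}
Discretizing centers and radii gives $m^{O(1)}$ \emph{brackets} $B^-\subset B^+$ with $\nu(B^+\setminus B^-)\le1/m$, such that every cap lies between the members of a bracket. With the required probability, each $B^+\setminus B^-$ contains $O(L)$ rows, and Bernstein's inequality gives the stated bound for every pair of inner caps. Replacing $B,B'$ by their inner caps changes either side by $O(L\|c\|_\infty/m')$.
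\end{proof}

\begin{lemma}[Thresholds and Swaps]\label{lem:threshold}
With probability at least $1-m^{-10}$, we have $\rho(x)\lesssim((k+L)/m)^{1/D}$ for all $x$. If $k\ge CL$, then on the same event
\[
|\rho(x)-r|\lesssim r\sqrt{L/k},
\]
and, whenever $L/k\le h\le1$ and $\dist(x,x')\le hr$,
\[
\|z(x)-z(x')\|_1\lesssim kh,\qquad|\rho(x)-\rho(x')|\lesssim r\sqrt{hL/k}.
\]
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:sample} with $c=1$. Since $B_x$ contains $k$ rows, $|k-m\nu(B_x)|\lesssim\sqrt{Lm\nu(B_x)}+L$. On $[r/2,3r/2]$, the measure of a cap has derivative $\asymp k/(mr)$ in its radius. This proves the first two claims.

The set $B_x\triangle B_{x'}$ lies between two concentric caps whose measures differ by $O(kh/m)$, so it contains $O(kh)$ rows. Finally, $B_x$ and $B_{x'}$ contain equally many rows, so $m|\nu(B_x)-\nu(B_{x'})|\lesssim\sqrt{Lkh}$.
\end{proof}

We start from the averaging readout $g_0(x)=\frac1k\sum_jf(\theta_j)z_j(x)$, a variant of the one in \cite{DT}. Let $\bar f(x)$ be the mean of $f$ over $B(x,r)$. Then $|f-\bar f|\le r$, and comparing caps by a rotation shows that $\bar f$ is $1$-Lipschitz.

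\begin{lemma}[Averaging Readout]\label{lem:average}
We have $|g_0(x)-f(x)|\le\rho(x)$. Suppose that $k\ge CL$.
\begin{enumerate}
\item[(a)] On the event of Lemma~\ref{lem:threshold}, $|g_0(x)-g_0(x')|\lesssim hr$ whenever $L/k\le h\le1$ and $\dist(x,x')\le hr$.
\item[(b)] For fixed $f$, with probability at least $1-m^{-8}$, we have $\|g_0-\bar f\|_\infty\lesssim r\sqrt{L/k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim is immediate. For (a), pair the entering and leaving units in \eqref{eq:swap}. There are $O(kh)$ pairs, and each contributes $O(r/k)$.

For (b), take an $r$-net of $\Sp$ of size $O(m)$. Apply Lemma~\ref{lem:sample} to $c_y=(f-f(y))\one_{B(y,4r)}$ for each net point $y$. For $x$ within $r$ of $y$,
\[
g_0(x)-f(y)=\frac1k\sum_jc_y(\theta_j)\one_{B_x}(\theta_j)=\frac mk\int_{B_x}c_y\,d\nu+O\big(r\sqrt{L/k}\big).
\]
By Lemma~\ref{lem:threshold}, replacing $B_x$ by $B(x,r)$ costs another $O(r\sqrt{L/k})$.
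\end{proof}

\section{Missing Proof of Theorem \ref{thm:upper}}\label{app:upper}

Set
\[
n=d_0+1,\qquad R=L^4,\qquad\sigma=R^{-(d_0+3)},\qquad h=(L^b/k)^{1/d_0},
\]
where $b\ge2$ is a constant fixed in Lemma~\ref{lem:round}. The hypothesis on $d$ says that $n\le(D-1)/2$.

If $h>\sigma$, then $k\le L^{O(1)}$, and the bound $|g_0-f|\le\rho\lesssim Lr$ proves the theorem. Assume from now on that $h\le\sigma$. Since $d_0\ge2$, we have $\sqrt{L/k}=o(h)$.

Write $s=\sin r\asymp r$ and $t=\cos r$. Since $k\le m/4$, we have $t\gtrsim1$. We use the scaled coordinates
\[
a(\theta,y)=\frac{\theta\cdot y-t}{s^2},\qquad l(x,y)=\frac2s\tan\frac{\dist(x,y)}2 .
\]
Where $l$ is bounded, it is comparable to $\dist(x,y)/r$, and its derivative with respect to $\dist(x,y)$ is $\asymp1/r$. Put $\kappa(a)=(1-2ta-s^2a^2)^{1/2}$, so that $1-(\theta\cdot y)^2=s^2\kappa(a)^2$. For $\theta\sim\nu$, the variable $a(\theta,y)$ has density $\nu_0J(a)$, where $J=\kappa^{D-2}$ and $\nu_0\asymp k/m$. Below, $\omega$ is uniform on the unit sphere of a $D$-dimensional space.

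\subsection{A Narrow Bump from Wide Caps}

Fix an even function $\psi\in C_c^\infty(-1,1)$ with $\psi\ge0$ and $\psi=1$ near zero. Fourier inversion in polar coordinates gives
\[
\psi(|v|)=\E\,\Phi(\omega\cdot v)\quad(v\in\mathbb R^D),\qquad\widehat\Phi(\alpha)=|\alpha|^{D-1}\Psi(\alpha),
\]
for an even Schwartz function $\Psi$. Define $P$ by $\widehat P=(i\alpha)^{1-n}\widehat\Phi$, so that $P^{(n-1)}=\Phi$. Since $D-n\ge2$, every derivative of $P$ is $O((1+|u|)^{-2})$.

Let $P_R(u)=\chi(u/R)P(u)$, where $\chi$ is smooth, equals one on $[-1,1]$, and vanishes outside $[-2,2]$. Put $p=-P_R^{(n)}$. Each derivative of $P_R$ is bounded in $L^1$ and $L^\infty$ uniformly in $R$, and
\begin{equation}\label{eq:p}
\operatorname{supp}p\subset[-2R,2R],\qquad\int_u^\infty p=\Phi(u)\ \ (|u|\le R),\qquad|\widehat p(\alpha)|\lesssim\frac{|\alpha|^n}{(1+|\alpha|)^{n+2}}.
\end{equation}

For $1/\sigma\le\lambda\le m$, define a weight function and its response by
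\[
c_{y,\lambda}(\theta)=\frac\lambda{\nu_0}\,p\big(\lambda a(\theta,y)\big),\qquad
Q_\lambda\big(l(x,y),\delta\big)=\int_{\{a(\theta,x)\ge\delta\}}c_{y,\lambda}\,d\nu .
\]

\begin{lemma}[Response]\label{lem:response}
Let $\delta=O(\sigma)$. Then $Q_\lambda(l,\delta)=0$ for $l\ge C$, and
\begin{equation}\label{eq:far}
|Q_\lambda|+\lambda^{-1}|\partial_lQ_\lambda|\lesssim(\lambda l)^{-n},\qquad|\partial_\delta Q_\lambda|\lesssim\lambda(1+\lambda l)^{-n}.
\end{equation}
For $\lambda l\le R$,
\begin{equation}\label{eq:near}
|Q_\lambda(l,0)-\psi(\lambda l)|\lesssim R^3/\lambda,\qquad\big|\partial_l\big(Q_\lambda(l,0)-\psi(\lambda l)\big)\big|\lesssim R^2.
\end{equation}
\end{lemma}

\begin{proof}
Write $\theta=(t+s^2a)y+s\kappa(a)\omega$ with $\omega\perp y$, and let $\omega_1$ be the component of $\omega$ toward $x$. By the half-angle formulas, $a(\theta,x)\ge\delta$ is equivalent to $l\omega_1\ge Z$, where
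\[
Z(a,l,\delta)=\frac{tl^2/2+\delta(1+s^2l^2/4)-a(1-s^2l^2/4)}{\kappa(a)}.
\]
Thus, with $H(u)=\Pr(\omega_1\ge u)$,
\[
Q_\lambda(l,\delta)=\int\lambda p(\lambda a)\,J(a)\,H(Z/l)\,da .
\]
The integrand is supported in $|a|\le2R/\lambda=o(1)$. There $Z>l$ once $l\ge C$, so $Q_\lambda=0$.

For $l\le C$, the functions $J$ and $Z$ have bounded derivatives of every order. The function $H'$ is a multiple of $(1-u^2)_+^{(D-3)/2}$, so $H$ has bounded weak derivatives up to order $n$. Integrating by parts $n$ times gives $|Q_\lambda|\lesssim(\lambda l)^{-n}$. Next,
\[
\partial_lH(Z/l)=l^{-1}(Z_l-Z/l)H'(Z/l),\qquad\partial_\delta H(Z/l)=l^{-1}Z_\delta H'(Z/l).
\]
Both $H'(u)$ and $uH'(u)$ have bounded weak derivatives up to order $n-1$. Integrating by parts $n-1$ times bounds $|\partial_lQ_\lambda|$ and $|\partial_\delta Q_\lambda|$ by $O(\lambda(\lambda l)^{-n})$.

Now let $\lambda l\le R$, so that $l=o(1)$. Near $a=0$ we have $Z_a\le-1/2$. The equation $Z=l\omega_1$ therefore has a smooth solution $a_*(l,\delta,\omega_1)$, and
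\[
Q_\lambda=\E\int_{a_*}^\infty\lambda p(\lambda a)J(a)\,da .
\]
Since $\partial_\delta a_*=O(1)$, we get $|\partial_\delta Q_\lambda|\lesssim\lambda$, which completes \eqref{eq:far}.

For $\delta=0$ we have $a_*=-l\omega_1+O(l^2)$ and $\partial_la_*=-\omega_1+O(l)$. By \eqref{eq:p}, $\psi(\lambda l)=\E\int_{-l\omega_1}^\infty\lambda p(\lambda a)\,da$. The $l$-derivatives of the two expressions differ by $O(\lambda(\lambda l^2+l))=O(R^2)$. At $l=0$ their values differ by $O(R/\lambda)$, since $J(a)=1+O(|a|)$. This proves \eqref{eq:near}.
\end{proof}

\subsection{The Energy of the Weights on a Shell}

Let $\zeta_\lambda=\int\psi(\lambda l(x,y))\,d\nu(y)\asymp(r/\lambda)^D$. Let $\mu_\lambda$ be the restriction of $\nu/\zeta_\lambda$ to the points $y$ with $l(x,y)\le1/\lambda$ for some $x\in\X$. Definition~\ref{def:dim}(i) gives
\begin{equation}\label{eq:growth}
\mu_\lambda\big(B(x,ur)\big)\lesssim(\lambda u)^{d_0}\qquad(x\in\Sp,\ u\ge1/\lambda).
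\end{equation}
For bounded $\varphi$, put $c[\varphi,\lambda]=\int\varphi(y)\,c_{y,\lambda}\,d\mu_\lambda(y)$.

\begin{lemma}[Shell Energy]\label{lem:energy}
For all $x\in\Sp$ and $|\delta|\le R/\lambda$,
\[
\E\big[c[\varphi,\lambda](\theta)^2\ \big|\ a(\theta,x)=\delta\big]\lesssim\nu_0^{-2}\,\|\varphi\|_\infty^2\,\lambda^{d_0+1}RL^3 .
\]
\end{lemma}

\begin{proof}
Assume that $\|\varphi\|_\infty=1$. We must show that $F=\int\varphi(y)p(\lambda a(\theta,y))\,d\mu_\lambda(y)$ has conditional second moment $O(\lambda^{d_0-1}RL^3)$.

Write $\theta=(t+s^2\delta)x+s\kappa(\delta)\omega$ with $\omega\perp x$. Describe $y$ by $l=l(x,y)$ and its unit direction $u\perp x$. Only $l\le C$ contributes. In this range, the half-angle formulas give $a(\theta,y)=v\,(\omega\cdot u-\beta)$, where
\[
v=\frac{\kappa(\delta)\,l}{1+s^2l^2/4}\asymp l,\qquad
\beta=\frac{tl}{2\kappa(\delta)}-\frac{\delta(1-s^2l^2/4)}{\kappa(\delta)\,l}=\frac{tl}{2\kappa(\delta)}+O\Big(\frac R{\lambda l}\Big).
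\]
By \eqref{eq:growth}, the region $l\le1/\lambda$ contributes $O(1)$ to $F$. Divide the rest into $O(L)$ pieces. In each piece, $l\in[l_0,2l_0]$ for some $1/\lambda\le l_0\lesssim1$, and any two directions make an angle at most $\pi/4$.

Take $y,y'$ in one piece, with angle $\gamma$ between $u$ and $u'$, and define
\[
\Gamma(y,y')=\E\big[p(\lambda a(\theta,y))\,p(\lambda a(\theta,y'))\big].
\]
If both factors are nonzero for some $\omega$, then $|\beta-\beta'|\lesssim\gamma+R/(\lambda l_0)$. Therefore
\begin{equation}\label{eq:support}
\Gamma(y,y')\ne0\quad\Longrightarrow\quad|l-l'|\lesssim\gamma+R/(\lambda l_0).
\end{equation}
The classical estimate $|\E e^{i\omega\cdot\xi}|\lesssim(1+|\xi|)^{-(D-1)/2}$ \cite[Chapter~VIII]{Stein} and \eqref{eq:p} give
\begin{align}
|\Gamma(y,y')|&\lesssim\iint|\widehat p(\alpha)|\,|\widehat p(\alpha')|\,\big(1+\lambda|\alpha vu+\alpha'v'u'|\big)^{-n}\,d\alpha\,d\alpha'\nonumber\\
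&\lesssim\frac1{\lambda l_0}\int|\widehat p(\alpha')|\,\big(1+\lambda l_0\gamma|\alpha'|\big)^{-d_0}\,d\alpha'
\ \lesssim\ \frac{(1+\lambda l_0\gamma)^{-d_0}}{\lambda l_0}.\label{eq:gram}
\end{align}

Fix $y$ and an angle $\gamma_0\ge1/(\lambda l_0)$. By \eqref{eq:support}, the points $y'$ with $\gamma\le\gamma_0$ and $\Gamma\ne0$ lie in a tube of radius $O(rl_0\gamma_0)$ and length $O(rR\gamma_0)$. The tube is covered by $O(R/l_0)$ balls of radius $rl_0\gamma_0$. By \eqref{eq:growth}, its mass is $O((R/l_0)(\lambda l_0\gamma_0)^{d_0})$. Summing \eqref{eq:gram} over $O(L)$ dyadic values of $\gamma_0$ yields
\[
\int|\Gamma(y,y')|\,d\mu_\lambda(y')\lesssim\frac{LR}{\lambda l_0^2},
\]
where the integral is over the piece. The piece has mass $O((\lambda l_0)^{d_0})$, so its contribution to $F$ has second moment
\[
O\big(LR\lambda^{d_0-1}l_0^{d_0-2}\big)=O\big(LR\lambda^{d_0-1}\big).
\]
The triangle inequality in $L^2$ over the pieces finishes the proof.
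\end{proof}

\subsection{One Round of Correction}

Let $\mathcal F(A)$ be the class of $A$-Lipschitz functions on $\Sp$ that are bounded by $A\sigma r$.

\begin{lemma}[Halving the Residual]\label{lem:round}
Fix $f\in\mathcal F(A)$ and a batch of $m'\gtrsim m/L$ rows. With probability at least $1-m^{-10}$, there are weights $w_j$ on the batch and a function $f'\in\mathcal F(A/2)$, both determined by $f$ and the batch, such that
\[
\Big|f(x)-f'(x)-\sum_jw_j\one_B(\theta_j)\Big|\lesssim AL^3hr
\]
for every $x\in\X$ and every cap $B$ centered at $x$ with radius in $[r-hr,r+hr]$.
\end{lemma}

\begin{proof}
\textbf{Step 1: scales.} Let $S_\lambda$ be the averaging operator on $(\Sp,\nu)$ with kernel $\psi(\lambda l)/\zeta_\lambda$. It commutes with rotations, and
\[
\|S_\lambda u-u\|_\infty\lesssim\frac r\lambda\Lip(u),\qquad\Lip(S_\lambda u)\lesssim\frac\lambda r\|u\|_\infty .
\]
Let $h_i=2^{-i}\sigma$ for $0\le i\le i_*$, where $i_*=O(L)$ is the first index with $h_{i_*}\le h$. Put
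\[
f_i=S_{1/h_i}f,\qquad\varphi_0=f_0,\qquad\varphi_i=f_i-f_{i-1},\qquad\lambda_i=L^2/h_i .
\]
Then $1/\sigma\le\lambda_i\le m$, and
\[
\|\varphi_i\|_\infty\lesssim Ah_ir,\qquad\Lip(\varphi_i)\le2A,\qquad\|f-f_{i_*}\|_\infty\lesssim Ahr .
\]
Differentiation along a unit-speed rotation commutes with every $S_\lambda$. Hence such derivatives of $\varphi_i$ have Lipschitz constant $O(A/(h_ir))$, and
\begin{equation}\label{eq:smooth}
\|S_{\lambda_i}\varphi_i-\varphi_i\|_\infty\lesssim Ah_ir/L^2,\qquad\Lip(S_{\lambda_i}\varphi_i-\varphi_i)\lesssim A/L^2 .
\end{equation}

\textbf{Step 2: the mean response.} Let $c=\sum_ic[\varphi_i,\lambda_i]$ and $G(B)=\int_Bc\,d\nu$. For $x\in\X$, the measure $\mu_\lambda$ agrees with $\nu/\zeta_\lambda$ on the support of $\psi(\lambda l(x,\cdot))$. Thus
\[
G(B(x,r))=\sum_i\big(S_{\lambda_i}\varphi_i(x)+e_i(x)\big),\qquad
e_i(x)=\int\varphi_i(y)\big[Q_{\lambda_i}(l,0)-\psi(\lambda_il)\big]\,d\mu_{\lambda_i}(y),
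\]
where $l=l(x,y)$. The last formula defines $e_i$ on all of $\Sp$. Use \eqref{eq:near} where $\lambda_il\le R$ and \eqref{eq:far} elsewhere. Since $n=d_0+1$, the growth bound \eqref{eq:growth} gives
\[
\|e_i\|_\infty\lesssim Ah_ir\Big(\frac{R^{d_0+3}}{\lambda_i}+\frac1R\Big)\lesssim\frac{Ah_ir}{L^2},\qquad
\Lip(e_i)\lesssim Ah_i\Big(R^{d_0+2}+\frac{\lambda_i}R\Big)\lesssim\frac A{L^2}.
\]
Together with \eqref{eq:smooth}, this shows that $G(B(x,r))=f_{i_*}(x)+e(x)$ on $\X$, for a function $e$ on $\Sp$ with
\begin{equation}\label{eq:bias}
\|e\|_\infty\lesssim A\sigma r/L,\qquad\Lip(e)\lesssim A/L .
\end{equation}
A cap $B$ as in the statement corresponds to $\delta=O(h)$. By \eqref{eq:far} and \eqref{eq:growth},
\begin{equation}\label{eq:radius}
|G(B)-G(B(x,r))|\lesssim h\sum_i\lambda_i\|\varphi_i\|_\infty\lesssim AL^3hr .
\end{equation}

\textbf{Step 3: sampling.} The shell $\Sigma(x)=\{\theta:|\dist(\theta,x)-r|\le2hr\}$ has measure $O(\nu_0h)$. On it, $|a(\theta,x)|=O(h)$, which is at most $R/\lambda_i$ for every $i$. Lemma~\ref{lem:energy} and a geometric sum over $i$ give, for all $x\in\Sp$,
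\[
\int_{\Sigma(x)}c^2\,d\nu\le V:=\nu_0^{-1}A^2r^2h^{2-d_0}L^{C_1},
\]
where $C_1$ does not depend on $b$. Put $\eta=\sqrt{VL/m'}$. Since $m'\nu_0\gtrsim k/L$ and $kh^{d_0}=L^b$, we have
\[
\eta\lesssim Ahr\,L^{(C_1+2-b)/2}.
\]
Fix $b$ so large that $\eta\le Ahr\sigma/L$. This is possible because $\sigma$ is a fixed power of $L$.

Let $\tilde c=c\,\one_{\{|c|\le V/\eta\}}$ and $w_j=\tilde c(\theta_j)/m'$. Define the noise by
\[
\mathcal N(B)=\sum_jw_j\one_B(\theta_j)-G(B).
\]
Suppose that $B\triangle B'$ is covered by $q\ge1$ shells. Then $\int_{B\triangle B'}c^2\,d\nu\le qV$, and so $\int_{B\triangle B'}|c-\tilde c|\,d\nu\le q\eta$. Lemma~\ref{lem:sample}, applied to $\tilde c$, gives, for all such pairs at once,
\[
|\mathcal N(B)-\mathcal N(B')|\lesssim q\eta+\sqrt{qVL/m'}+\frac{LV}{\eta m'}\lesssim q\eta .
\]

We apply this in three ways. First, a cap $B$ as in the statement differs from $B(x,r)$ within one shell, so
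\begin{equation}\label{eq:noiseradius}
|\mathcal N(B)-\mathcal N(B(x,r))|\lesssim Ahr .
\end{equation}
Second, moving the center along a geodesic in steps of $hr$ covers $B(x,r)\triangle B(x',r)$ by $O(1+\dist(x,x')/(hr))$ shells. Third, moving it a distance $2r$ covers $B(x,r)$ itself by $O(1/h)$ shells, and we may take $B'=\emptyset$.

By the last two observations and \eqref{eq:bias}, for large $m$ the function $u(x)=-e(x)-\mathcal N(B(x,r))$ satisfies
\[
|u|\le\tfrac A2\sigma r,\qquad|u(x)-u(x')|\le\tfrac A2\big(\dist(x,x')+hr\big)\quad\text{on }\Sp .
\]
Set $f'(x)=\inf_{x'}\{u(x')+\frac A2\dist(x,x')\}$. Then $f'\in\mathcal F(A/2)$ and $|f'-u|\le Ahr/2$. For $x\in\X$,
\[
f(x)-\sum_jw_j\one_{B(x,r)}(\theta_j)=f(x)-f_{i_*}(x)+u(x)=f'(x)+O(Ahr).
\]
Equations \eqref{eq:radius} and \eqref{eq:noiseradius} extend this to the caps $B$.
\end{proof}

\subsection{Completing the Proof}

Let $T=\lceil\log_2(1/h)\rceil=O(L)$, and choose $T$ disjoint batches of $\lfloor m/T\rfloor$ rows. The deterministic function $f^{(0)}=f-\bar f$ belongs to $\mathcal F(1/\sigma)$.

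Apply Lemma~\ref{lem:round} successively, with one batch per round, to obtain $f^{(i)}\in\mathcal F(2^{-i}/\sigma)$. Each $f^{(i)}$ depends only on the first $i$ batches, so the next application is valid conditionally on them. In particular, no residual depends on the realized threshold $\rho$. At the end, $|f^{(T)}|\le2^{-T}r\le hr$.

By Lemma~\ref{lem:threshold}, every $B_x$ has radius in $[r-hr,r+hr]$. Lemma~\ref{lem:round} holds for all such caps simultaneously, so it applies to $B=B_x$. Summing over the rounds gives weights $w$ with
\[
|f(x)-\bar f(x)-\langle w,z(x)\rangle|\lesssim\sigma^{-1}L^3hr\qquad(x\in\X).
\]
Add the readout $g_0$, which is within $O(hr)$ of $\bar f$ by Lemma~\ref{lem:average}(b). The resulting error is $L^{O(1)}rk^{-1/d_0}$. The total failure probability is at most $m^{-8}+(T+1)m^{-10}\le1/m$. \qed

\section{Missing Proof of Theorem \ref{thm:curves}}\label{app:curves}

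\begin{proof}
Fix a small absolute constant $\epsilon_0$. The assumption $k\le cm$ lets us take $r$ as small as needed. Let $C_0$ be a large constant.

If $C_0L/k$ exceeds a fixed small constant, then $k\lesssim L$, and the averaging readout has error $O((L/m)^{1/D})=O(rL/k)$. Otherwise, choose $h\in[C_0L/k,2C_0L/k]$ so that $hr$ divides the length of the curve. We may assume that $h$ is much smaller than $\epsilon_0$.

Place points $x_i$ cyclically along the curve, at arclength spacing $hr$. Write $B_i=B_{x_i}$ and $\rho_i=\rho(x_i)$. By Lemma~\ref{lem:threshold}, for $C_0$ large,
\begin{equation}\label{eq:admissible}
|\rho_i-r|\le\epsilon_0r,\qquad|\rho_i-\rho_{i-1}|\le hr/10 .
\end{equation}

\textbf{Step 1: units as edges.} Let $I$ be a block of $N=\lfloor\epsilon_0/h\rfloor$ consecutive indices, and let $I'$ be its translate by $\lfloor1/h\rfloor$. For $i\in I$ and $i'\in I'$, put
\[
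E(i,i')=(B_i\setminus B_{i-1})\cap(B_{i'-1}\setminus B_{i'}).
\]
Consider any $\theta$ whose distances to $x_i$ and $x_{i'}$ are both within $2\epsilon_0r$ of $r$. This includes all of $E(i,i')$. Let $ru$ denote arclength from the start of $I$.

After scaling by $1/r$, the sphere and the curve near this block converge in $C^1$ to a Euclidean space and a line as $r\to0$, uniformly over blocks. So, for small $\epsilon_0$ and $r$, the distance from $\theta$ to the point with parameter $u$, divided by $r$, is as close as we wish in $C^1[-3,3]$ to
\[
\sqrt{(u-1/2)^2+3/4}.
\]
Its slope lies in $[-0.6,-0.4]$ for $|u|\le0.05$, and in $[0.4,0.6]$ for $|u-1|\le0.05$. Its value is below $0.99$ between these intervals and above $1.01$ on the rest of $[-3,3]$. Since the curve is embedded, all its remaining points are farther than $1.4r$ from $\theta$.

By \eqref{eq:admissible}, the sequence $\dist(\theta,x_j)-\rho_j$ falls by at least $0.3hr$ per step on the first interval and rises by at least $0.3hr$ per step on the second. It is negative between them and positive elsewhere. Therefore
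\begin{equation}\label{eq:interval}
\theta\in E(i,i')\quad\Longrightarrow\quad\{j:\theta\in B_j\}=\{i,\dots,i'-1\}.
\end{equation}
In particular, the sets $E(i,i')$ are disjoint. The same slope bounds show that $E(i,i')$ contains every $\theta$ with
\[
\dist(\theta,x_i)\in(\rho_i-hr/10,\ \rho_i),\qquad\dist(\theta,x_{i'})\in(\rho_{i'},\ \rho_{i'}+hr/10).
\]
These two shells cross at an angle close to $\pi/3$. Since $D\ge2$, it follows that
\begin{equation}\label{eq:edge}
m\,\nu(E(i,i'))\gtrsim mr^Dh^2\asymp kh^2 .
\end{equation}
Form a bipartite multigraph on $I\cup I'$, with one edge $(i,i')$ for each row in $E(i,i')$.

\textbf{Step 2: every cut is large.} Let $U\subset I\cup I'$ have size $q$, with $1\le q\le N$. The number of pairs $(i,i')$ with exactly one end in $U$ is
\[
Nq-2|U\cap I|\,|U\cap I'|\ge Nq/2 .
\]
Let $W_U$ be the union of the corresponding sets $E(i,i')$. By \eqref{eq:edge}, $m\nu(W_U)\gtrsim khq\ge C_0Lq$.

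The set $W_U$ depends on the rows, but only through $2q+4$ caps. By \eqref{eq:interval}, it consists of the points of
\[
(B_{\max I}\setminus B_{\min I-1})\cap(B_{\min I'-1}\setminus B_{\max I'})
\]
that belong to exactly one of
\[
\bigcup_{i\in U\cap I}(B_i\setminus B_{i-1})\qquad\text{and}\qquad\bigcup_{i'\in U\cap I'}(B_{i'-1}\setminus B_{i'}).
\]
Replace each of these caps by the inner cap of a bracket from Lemma~\ref{lem:sample}. This changes $m\nu(W_U)$ by $O(q)$ and the number of rows by $O(qL)$. The resulting set belongs to a deterministic family of size $m^{O(q)}$, indexed by $I$, $U$ and the brackets.

By the Chernoff bound and a union bound over $q$, with probability at least $1-m^{-10}$, every member of this family whose expected count is at least $CqL$ contains at least half that expected count. For $C_0$ large, we conclude that in every block, every such $U$ is left by $\gtrsim kh|U|$ edges. This event does not involve $f$.

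\textbf{Step 3: solving the flow.} Let $f$ be any $1$-Lipschitz function, and put $f_1=f-g_0$. By Lemma~\ref{lem:average}, $|f_1|\lesssim r$, and $f_1$ changes by $O(hr)$ over distances at most $hr$.

Choose blocks $I$ with bounded overlap and a partition of unity $(\chi_I)$ on the grid, such that $\chi_I$ is supported in $I\setminus\{\max I\}$ and changes by $O(h)$ per step. For each block, define demands
\[
b_i=(\chi_If_1)(x_i)-(\chi_If_1)(x_{i-1})\quad(i\in I),\qquad b_{i'}=0\quad(i'\in I').
\]
They sum to zero, and each is $O(hr)$.

By the max-flow min-cut theorem, a signed flow with net outflows $b$ and magnitude at most $\tau$ on each edge exists if $|\sum_{v\in U}b_v|$ is at most $\tau$ times the number of edges leaving $U$, for every $U$. By complementation it suffices to check $|U|\le N$. Step~2 therefore provides such a flow with $\tau=O(r/k)$.

Orient the edges from $I$ to $I'$, and use the flow values as weights of the corresponding rows. By \eqref{eq:interval}, their readout vanishes at the grid points before $I$, increases by $b_i$ at each $i\in I$, and has no other increments on the grid. It thus equals $\chi_If_1$ at every grid point.

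Each row is used by $O(1)$ blocks. Summing over the blocks gives $w$ with $\|w\|_\infty\lesssim r/k$ and $\langle w,z(x_i)\rangle=f_1(x_i)$ for all $i$. Any $x\in\X$ is within $hr$ of some $x_i$, and Lemma~\ref{lem:threshold} gives
\[
|f_1(x)-\langle w,z(x)\rangle|\le|f_1(x)-f_1(x_i)|+\|w\|_\infty\|z(x)-z(x_i)\|_1\lesssim hr .
\]
Adding $g_0$ yields a readout with error $O(hr)=O(rL/k)$.
\end{proof}

\end{document}
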